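# Distance from Incremental Practical Stability to Incremental Stability for Second-Order Systems with Invariance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental input-to-state practical stability (δ-ISpS) bounds the distance between trajectories up to a constant offset. It typically arises when a bounded model error perturbs an incrementally input-to-state stable (δ-ISS) system. We ask whether it always arises in this way, and give three answers for second-order systems. First, suppose that the input is additive and unrestricted and that the drift is globally $L$-Lipschitz. Then a δ-ISpS system with offset $c$ lies within distance $C_nLc$ of an exponentially δ-ISS system, where $C_n$ depends only on the dimension. Second, consider a Lipschitz closed loop on a compact safe set, with exponential transients, a small offset, and an input that can vary the acceleration in every direction. From any learned model of accuracy $c$, we construct a δ-ISS model at distance $O(c)$ that leaves the same safe set invariant. Third, without the global Lipschitz condition the first statement fails: we exhibit analytic systems of linear growth, with arbitrarily small offset, that no bounded locally Lipschitz change of the acceleration makes δ-ISS.

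## 1 Introduction

An incrementally stable system forgets its initial state, so that its long-term motion is determined by its input. Incremental input-to-state stability (δ-ISS) [2] is a robust form of this property, and it is the usual hypothesis for constructing finite symbolic models [3].

When part of the dynamics is learned from data, δ-ISS is harder to certify. Sangeerth, Sundarsingh, Dey and Jagtap [1] therefore work with incremental input-to-state practical stability (δ-ISpS), which allows a constant offset. They obtain it for second-order systems using a Gaussian process (GP) model, feedback linearization and a safety filter. Their proof treats the closed loop as a δ-ISS system plus a bounded term. This raises the converse question:

*Is every δ-ISpS system a δ-ISS system with a bounded model error, and does the offset control the size of that error?*

This is a stability question in the sense of Hyers and Ulam [4]. Its difficulty is that δ-ISpS gives no contraction between states closer than the offset, and supplies no norm in which the vector field is known to contract.

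Several earlier results are related. In the non-incremental theory, an offset can be absorbed into a bounded target set [5]. Sangeerth, Ghosh and Jagtap [6] avoid the incremental offset by designing a new controller of sufficiently high gain, for plants whose input matrix has full row rank. Noise can also produce contraction [7, 8]. None of these works approximates a given δ-ISpS system by a deterministic δ-ISS one. We borrow two ideas. One is that dither replaces a nonlinearity by its average, as in Zames and Shneydor [9]. The other is the use of convolution to pass from Lipschitz bounds on a net to slightly worse bounds at all scales, due to Bourgain [10] and Begun [11].

To our knowledge, the converse question has not been studied. We prove the following.

1. For additive unrestricted inputs and a drift of bounded oscillation, in particular a globally Lipschitz drift, the answer is yes. The distance bound does not depend on how slowly trajectories converge (Theorem 4.2). This independence comes from a kernel that turns finite differences into derivatives without error. For this class we also obtain the converse of the Lyapunov theorem in [1].
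2. On a compact safe set, the answer is yes for Lipschitz loops with exponential transients, a small offset and full input authority (Theorem 4.4). The input may pass through a safety filter. The δ-ISS model is computed from the learned dynamics, and the safe set is not enlarged.
3. For general second-order systems the answer is no (Theorem 5.1).

**Notations:** We write $d=2n$ and $x=(x_1,x_2)\in\mathbb R^n\times\mathbb R^n$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. The closed ball of radius $r$ about the origin of $\mathbb R^d$ is $B_r$, its volume is $|B_r|$, and $\operatorname{co}$ denotes the convex hull. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1]. Input signals are measurable and locally bounded.

## 2 Incremental Practical Stability and Model Error

We study closed loops of the form
$$\Sigma_F:\qquad \dot x_1=x_2,\qquad \dot x_2=F(x,\upsilon),\tag{1}$$
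where $F$ is locally Lipschitz and the external input $\upsilon$ takes values in $W\subseteq\mathbb R^m$. The trajectory from $a$ under $\upsilon$ is $x_{a\upsilon}$. A set is *forward invariant* if every trajectory starting in it stays in it for all $t\ge0$, whatever the input. Let $X$ be such a set.

**Definition 2.1 ([1, 2]).** The system $\Sigma_F$ is *δ-ISpS on $X$ with offset $c>0$* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$\|x_{a\upsilon}(t)-x_{a'\upsilon'}(t)\|\le\beta(\|a-a'\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c\tag{2}$$
for all $a,a'\in X$, all inputs $\upsilon,\upsilon'$ and all $t\geq0$. It is *δ-ISS* if (2) holds with $c=0$. It is *exponentially δ-ISS* if, in addition, $\beta(r,t)=Ke^{-\lambda t}r$ and $\gamma$ is linear.

**Definition 2.2 ([1]).** A differentiable function $V(x,x')$ is a *δ-ISpS Lyapunov function* if it is bounded above and below by $\mathcal K_\infty$ functions of $\|x-x'\|$ and, along pairs of trajectories,
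$$\dot V\le-\kappa V+\sigma(\|\upsilon-\upsilon'\|_\infty)+\tilde c$$
for some $\kappa,\tilde c>0$ and $\sigma\in\mathcal K_\infty$.

Such a function implies δ-ISpS [1, Theorem 2.4]. The proof uses the comparison lemma and does not require $X$ to be compact.

Given a δ-ISpS system $\Sigma_F$, we look for $G$ such that $\Sigma_G$ is δ-ISS and $\|G-F\|_\infty$ is small. The equation $\dot x_1=x_2$ is kept, since model errors and controls act on the acceleration.

## 3 System Description and Preliminaries

### 3.1 Two Classes of Closed Loops

The plant in [1] is $\dot x_1=x_2$, $\dot x_2=f(x)+g(x)u$, where $f$ is unknown and is approximated by a GP mean $\mu$. A feedback $u=p(x,\upsilon)$ gives the true loop $F=f+gp$ and the learned loop $\hat F=\mu+gp$. For the controller of [1, Theorem 4.2],
$$F(x,\upsilon)=-\lambda_1\lambda_2x_1-(\lambda_1+\lambda_2)x_2+f(x)-\mu(x)+\Pi_x(\upsilon),\tag{3}$$
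where the safety filter $\Pi_x$ is the projection onto the barrier constraint $\{u:\phi_0(x)+\phi_1(x)u\ge0\}$. We do not assume the form (3), and work under one of the next two assumptions.

**Assumption 3.1 (Unconstrained loop).** We have $X=\mathbb R^d$, $W=\mathbb R^n$ and $F(x,\upsilon)=P(x)+\upsilon$. The drift $P$ is locally Lipschitz, and
$$\operatorname{osc}_c(P):=\sup\{\|P(x)-P(x')\|:\|x-x'\|\le c\}$$
is finite for one, and hence every, $c>0$.

If $P$ is $L$-Lipschitz, then $\operatorname{osc}_c(P)\le Lc$. In general, subdividing a segment gives
$$\|P(x+y)-P(x)\|\le\lceil\|y\|/c\rceil\operatorname{osc}_c(P).\tag{4}$$

**Assumption 3.2 (Constrained loop).** The sets $X$ and $W$ are compact, $X$ is forward invariant, and $F$ is $L$-Lipschitz on $\mathbb R^d\times W$ with $L\ge1$. There are a probability measure $\nu$ on $W$ and a number $\rho>0$ such that, for every $x\in X$, the set $\operatorname{co}F(x,W)$ contains the ball of radius $\rho$ about
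$$F^\circ(x):=\int_WF(x,u)\,\nu(du).$$

We call the last condition *full input authority*.

**Remark 3.3.** Full input authority holds whenever $\operatorname{co}F(x,W)$ has nonempty interior for every $x\in X$. Indeed, for $\nu$ of full support, $\max_{u\in W} e^\top(F(x,u)-F^\circ(x))$ is continuous and positive on the compact set of pairs $(x,e)$ with $x\in X$ and $\|e\|=1$.

For (3), it suffices that at each $x\in X$ some interior point $u$ of $W$ satisfies $\phi_0(x)+\phi_1(x)u>0$. The filter is then inactive near the zeros of $\phi_1$ in $X$, so it is Lipschitz near $X$ when $\phi_0,\phi_1$ are. The barrier in the case study of [1] does not meet this strict inequality at boundary points with zero velocity.

### 3.2 Relaxed Inputs

We use the classical selection and relaxation theorems of Filippov and Ważewski in the following form.

**Proposition 3.4 ([12, 13]).** Let $U$ be a compact subset of a Euclidean space. Let $H(t,x,u)$ be measurable in $t$ and continuous in $(x,u)$. Suppose that it is locally Lipschitz and of linear growth in $x$, uniformly in $(t,u)$. Then every solution of $\dot x\in\operatorname{co}H(t,x,U)$ on $[0,T]$ satisfies
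$$\dot x=\int_U H(t,x,u)\,\pi_t(du)$$
for a measurable family of probability measures $\pi_t$. It is also a uniform limit of solutions of $\dot x=H(t,x,u(t))$ with the same initial state and measurable $u(t)\in U$.

### 3.3 A Kernel Divisible by Every Short Segment

The next lemma gives a single probability density that has the uniform distribution on every short segment as a convolution factor.

**Lemma 3.5.** There is a smooth probability density $\psi$ on $\mathbb R^d$ with the following properties. The function $\psi$ and each of its derivatives are $O((1+\|y\|)^{-d-2})$. For every $e\in B_1$, there is a probability density $\psi_e\le2\psi$ such that
$$\psi(y)=\int_0^1\psi_e(y-\tau e)\,d\tau .\tag{5}$$

*Proof.* Let $\varphi$ be a Schwartz probability density whose Fourier transform is supported in $B_1$. For example, normalize the squared modulus of a nonzero Schwartz function with spectrum in $B_{1/2}$. Let $j$ be the probability density proportional to $(1+\|y\|)^{-d-2}$, and put $\psi=\varphi*j$.

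The inequality $j(y-z)\le(1+\|z\|)^{d+2}j(y)$ gives the stated decay. The same inequality holds for $\psi$ by convolution. Hence, for every Schwartz function $k$,
$$|k*\psi|\le \mathcal N(k)\,\psi,\qquad \mathcal N(k):=\int|k(z)|(1+\|z\|)^{d+2}dz.\tag{6}$$

Let $\chi$ be smooth, real and even, equal to $1$ on $B_1$ and supported in $B_2$. For $e\in B_1$, the function
$$m_e(\omega)=\int_0^1\exp(-i\tau\,\omega^\top e)\,d\tau$$
has no zero in $B_2$. Let $k_e$ be the real Schwartz function with Fourier transform $\chi/m_e$, and put $\psi_e=k_e*\psi$. Since $\psi$ has spectrum in $B_1$, taking Fourier transforms gives (5), $\int\psi_e=1$ and $\psi_0=\psi$.

As $e\to0$, we have $k_e\to k_0$ in the Schwartz topology. Thus there is $r_0\in(0,1]$ such that $\mathcal N(k_e-k_0)\le1$ on $B_{r_0}$. For these $e$, (6) gives $|\psi_e-\psi|\le\psi$, that is, $0\le\psi_e\le2\psi$. Dilating all the densities by the factor $1/r_0$ completes the proof. ∎

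Property (5) forces the Fourier transform of $\psi$ to vanish for $\|\omega\|\ge2\pi$. Neither a Gaussian nor a compactly supported kernel has this property.

## 4 Incrementally Stable Models

### 4.1 Unconstrained Loops

We first show that the δ-ISpS estimate extends to curves driven by averages of finite differences of $P$. For $M>0$ and $e\in\mathbb R^d$, define
$$\Gamma_M(e):=\operatorname{co}\{P(y+e)-P(y):y\in B_M\}.$$

**Lemma 4.1.** Suppose that Assumption 3.1 and (2) hold. Let $\xi:[0,T]\to\mathbb R^d$ be absolutely continuous, with $\dot\xi_1=\xi_2$ and $\operatorname{dist}(\dot\xi_2,\Gamma_M(\xi))\le\eta$ almost everywhere. Then
$$\|\xi(T)\|\le\beta(\|\xi(0)\|,T)+\gamma(\eta)+c.\tag{7}$$

*Proof.* Projecting $\dot\xi_2$ onto $\Gamma_M(\xi)$ gives a measurable $b$ with $\|b\|_\infty\le\eta$ and $\dot\xi_2-b\in\Gamma_M(\xi)$. For bounded measurable $y:[0,T]\to\mathbb R^d$, let $\delta^y$ solve
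$$\dot\delta_1=\delta_2,\qquad\dot\delta_2=P(y+\delta)-P(y)+b,\qquad\delta(0)=\xi(0).\tag{8}$$
By (4), these solutions and their derivatives are bounded independently of $y$.

Suppose first that $y=(q,\dot q)$ with $q$ smooth. Then $y$ and $y+\delta^y$ are trajectories of $\Sigma_F$ under the inputs $\upsilon=\ddot q-P(y)$ and $\upsilon+b$. So $\delta^y$ satisfies (7).

Now let $y$ be any measurable function with values in $B_M$. It is a limit in measure of curves $y^k=(q^k,\dot q^k)$ with $q^k$ smooth. To construct them, approximate $y$ by a step function on a fine partition. On each piece, take $q^k$ affine with the prescribed initial value and slope. Join the pieces smoothly over intervals of small total length.

At times when $\|y^k-y\|\le1$, both equations (8) evaluate $P$ in a fixed compact set, where it is Lipschitz. The remaining times have measure tending to zero, and the right-hand sides are uniformly bounded. Gronwall's inequality gives $\delta^{y^k}\to\delta^y$ uniformly. Hence $\delta^y$ satisfies (7).

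Finally, Proposition 3.4 with $U=B_M$ shows that $\xi$ is a uniform limit of such solutions $\delta^y$. ∎

**Theorem 4.2.** Suppose that Assumption 3.1 holds and that $\Sigma_F$ is δ-ISpS with offset $c$, for any $\beta$ and $\gamma$. Define
$$Q(x):=\int_{\mathbb R^d}P(x+4cy)\,\psi(y)\,dy,\qquad G(x,\upsilon):=Q(x)+\upsilon .$$
Then $Q$ is smooth and globally Lipschitz, $\Sigma_G$ is exponentially δ-ISS, and
$$\|G-F\|_\infty\le C_n\operatorname{osc}_c(P),\qquad C_n:=\int\lceil4\|y\|\rceil\,\psi(y)\,dy<\infty.$$
In particular, $\|G-F\|_\infty\le C_nLc$ if $P$ is $L$-Lipschitz.

*Proof.* Smoothness and the distance bound follow from (4) and the decay of $\psi$ and its derivatives.

Fix $e\in B_{4c}$ and put $S(x)=\int P(x+4cy)\psi_{e/(4c)}(y)\,dy$. By (5), $Q(x)=\int_0^1S(x+\tau e)\,d\tau$. Differentiating in the direction $e$ gives $DQ(x)e=S(x+e)-S(x)$, that is,
$$DQ(x)\,e=\int\big[P(x+4cy+e)-P(x+4cy)\big]\,\psi_{e/(4c)}(y)\,dy.\tag{9}$$
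In particular, $\|DQ(x)\|\le\operatorname{osc}_c(P)/c$. So the closed convex hull $\mathcal A$ of $\{DQ(x):x\in\mathbb R^d\}$ is compact.

By (9), $Ae$ lies in the closure of $\bigcup_M\Gamma_M(e)$ for all $(A,e)\in\mathcal A\times B_{4c}$. The continuous functions $\operatorname{dist}(Ae,\Gamma_M(e))$ therefore decrease to zero on this compact set as $M\to\infty$. By Dini's theorem, the convergence is uniform.

Choose $T>0$ with $\beta(4c,T)\le c$. Consider a nonzero solution of
$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=A(t)\xi,\qquad A(t)\in\mathcal A\ \text{ measurable}.\tag{10}$$
Given $t\ge T$, rescale $\xi$ so that its largest norm on $[t-T,t]$ is $4c$. On this interval, Lemma 4.1 applies for every $\eta>0$, with $M$ large enough. It gives $\|\xi(t)\|\le2c$. Undoing the scaling,
$$\|\xi(t)\|\le\tfrac12\max_{[t-T,\,t]}\|\xi\|.$$
Let $r_k$ be the largest norm of $\xi$ on $[kT,(k+1)T]$. Then $r_k\le\frac12\max\{r_{k-1},r_k\}$, so $r_k\le r_{k-1}/2$. Gronwall's inequality bounds $r_0$ by a fixed multiple of $\|\xi(0)\|$. Thus (10) is exponentially stable, uniformly in $A(\cdot)$.

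The difference $\xi=x'-x$ of two trajectories of $\Sigma_G$ satisfies (10) with the additional forcing $\upsilon'-\upsilon$, where
$$A(t)=\int_0^1DQ(x(t)+\tau\xi(t))\,d\tau\in\mathcal A.$$
Variation of constants shows that $\Sigma_G$ is exponentially δ-ISS. ∎

**Corollary 4.3.** Under Assumption 3.1, the following are equivalent.

(i) The system $\Sigma_F$ is δ-ISpS.

(ii) We have $P=Q+b$, where $b$ is bounded and system (1) with acceleration $Q(x)+\upsilon$ is δ-ISS.

(iii) The system $\Sigma_F$ has a δ-ISpS Lyapunov function $V(x,x')=V_0(x-x')$, with $V_0$ continuously differentiable and homogeneous of degree two.

*Proof.* Theorem 4.2 gives (i)⇒(ii). For (ii)⇒(i), regard $b(x(t))$ as part of the input and use
$$\gamma(r+2\|b\|_\infty)\le\gamma(2r)+\gamma(4\|b\|_\infty).$$
The implication (iii)⇒(i) was recalled in Section 2.

For (i)⇒(iii), take $Q$ and $\mathcal A$ from Theorem 4.2. A compact family of linear systems that is uniformly exponentially stable under arbitrary switching has a common $C^1$ Lyapunov function $V_0$, homogeneous of degree two [14]. Apply this to (10). By homogeneity, there are $\kappa,C>0$ with $\dot V_0\le-2\kappa V_0$ along (10) and $\|\nabla V_0\|\le C\sqrt{V_0}$. Along pairs of trajectories of $\Sigma_F$,
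$$\begin{aligned}\dot V&\le-2\kappa V+C\sqrt V\big(\|\upsilon-\upsilon'\|+2\|P-Q\|_\infty\big)\\&\le-\kappa V+\frac{C^2}{2\kappa}\big(\|\upsilon-\upsilon'\|^2+4\|P-Q\|_\infty^2\big).\end{aligned}$$
This is the inequality of Definition 2.2. ∎

### 4.2 Constrained Loops with Safety

Lemma 4.1 uses arbitrarily large inputs, which a constrained loop does not allow. Smoothing alone can also destroy invariance. We address both problems by moving the model slightly towards the interior of the set of available accelerations. Given a learned loop $\hat F$, a radius $R>0$ and a weight $\theta\in(0,1)$, define
$$G(x,\upsilon):=\frac1{|B_R|}\int_{B_R}\Big[(1-\theta)\hat F(x+y,\upsilon)+\theta\int_W\hat F(x+y,u)\,\nu(du)\Big]dy.\tag{11}$$
We denote the trajectories of $\Sigma_G$ by $z_{a\upsilon}$.

**Theorem 4.4.** Suppose that Assumption 3.2 holds and that $\Sigma_F$ is δ-ISpS on $X$ with offset $c$ and $\beta(r,t)=Ke^{-\lambda t}r$. Let $\hat F(x,\upsilon)=F(x,\upsilon)+\Delta(x)$, with $\Delta$ measurable and $\|\Delta\|_\infty\le c$. Fix $\lambda'\in(0,\lambda)$.

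There are constants $C,C_1,C_2$, depending only on $n,L,K,\lambda,\lambda'$, with the following property. If $c\le\rho/C$, then the model (11) with $R=C_1c$ and $\theta=C_2c/\rho$ satisfies:

(i) $\|G-F\|_\infty\le\bar c:=C(1+\operatorname{diam}W/\rho)\,c$.

(ii) Every closed subset of $X$ that is forward invariant for $\Sigma_F$, including $X$ itself, is forward invariant for $\Sigma_G$.

(iii) For all $a,a'\in X$, all inputs and all $t\geq 0$,
$$\|z_{a\upsilon}(t)-z_{a'\upsilon'}(t)\|\le Ce^{-\lambda't}\|a-a'\|+C\|\upsilon-\upsilon'\|_\infty .$$

(iv) For all $a\in X$, all inputs and all $t\ge0$, we have $\|x_{a\upsilon}(t)-z_{a\upsilon}(t)\|\le C\bar c$.

*Proof.* Choose $T>0$ with $Ke^{-\lambda T}\le\frac12e^{-\lambda'T}$. Throughout the proof, the constants in $O(\cdot)$ depend only on $L$ and $T$.

*Step 1: Parameters.* Let $\zeta\in(0,\frac12)$, to be fixed in Step 4, and put
$$N=\lceil\zeta^{-2}\rceil,\qquad \tau=\zeta T/N,\qquad s=c/\zeta,\qquad R=dc/\zeta^2 .$$
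Any two points of $B_R$ are joined in time $\tau$ by a curve $w=(q,\dot q)$ with $q$ cubic. This curve depends linearly on its endpoints. Hence there is $\Lambda\ge L+1$, depending only on $L$ and $\tau$, such that all these curves satisfy
$$\|\dot w_2\|+L\|w\|\le\Lambda R.\tag{12}$$
Set $\theta=4\Lambda R/\rho$. The smallness condition on $c$ is chosen to ensure $\theta\le\zeta$.

Put $F_\theta=(1-\theta)F+\theta F^\circ$. Then
$$\|G-F_\theta\|_\infty\le LR+c\le\Lambda R,\qquad\|F_\theta-F\|_\infty\le\theta L\operatorname{diam}W,\tag{13}$$
which proves (i).

The symmetric difference of $B_R$ and $B_R+y$ has volume at most $d\|y\||B_R|/R$. So the ball average of a function bounded by $M$ is $dM/R$-Lipschitz. Let $\bar F$ be the average of $F$ over balls of radius $R$ in the state variable. Applying this observation to $D_xF$ and to $\Delta$ gives
$$\operatorname{Lip}_x(D_x\bar F)\le dL/R,\qquad\operatorname{Lip}_x(G-\bar F)\le2\theta L+dc/R=O(\zeta).\tag{14}$$
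Moreover, $G$ is $2L$-Lipschitz in $x$ and $L$-Lipschitz in $\upsilon$.

*Step 2: Invariance.* Let $z$ be a trajectory of $\Sigma_G$ with input $\upsilon$ and $z(0)\in X$. Let $w$ be any absolutely continuous curve with $w(0)=0$ and $\dot w_1=w_2$ that satisfies (12). By (12) and (13), the curve $x=z+w$ obeys
$$\dot x_1=x_2,\qquad\|\dot x_2-F_\theta(x,\upsilon)\|\le2\Lambda R=\theta\rho/2.$$

If $\operatorname{dist}(x,X)\le\rho/(4L)$, a comparison of support functions shows that $\operatorname{co}F(x,W)$ contains the ball of radius $\rho/2$ about $F^\circ(x)$. As long as $x$ stays in this neighbourhood of $X$, Proposition 3.4 therefore provides probability measures $\pi_t$ on $W$ with
$$\dot x_1=x_2,\qquad\dot x_2=(1-\theta)F(x,\upsilon)+\theta\int_WF(x,u)\,\pi_t(du).\tag{15}$$
By the same proposition, $x$ is a uniform limit of trajectories of $\Sigma_F$ starting at $z(0)$. It thus stays in $X$ and never leaves the neighbourhood.

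Taking $w=0$ proves (ii). Taking $w=0$ up to time $t-\tau$, followed by a cubic arc to any point of $B_R$, gives
$$z(t)+B_R\subseteq X\qquad\text{for }t\ge T.\tag{16}$$

Let $x'$ be another solution of (15), with the same $\upsilon$ and $\pi_t$ and with $x'(0)\in X$. Apply Proposition 3.4 to two copies of $\Sigma_F$ driven by one input. Passing to the limit in (2) gives
$$\|x'(T)-x(T)\|\le\tfrac12e^{-\lambda'T}\|x'(0)-x(0)\|+c.\tag{17}$$

*Step 3: Magnifying small differences.* Let $z,z'$ be trajectories of $\Sigma_G$ with the same input and distinct initial states in $X$. Suppose that $z(0)+B_R\subseteq X$. Put
$$r=\max\{s,\|z'(0)-z(0)\|\},\qquad\ell=\frac r{\|z'(0)-z(0)\|}\ge1,\qquad\xi=\ell(z'-z).$$
Then $\|\xi(0)\|=r$, and $\|\xi\|=O(r)$ on $[0,T]$. Also $z(0)+\xi(0)\in X$, since either $\ell=1$ or $r=s\le R$.

We claim that, on $[0,T]$,
$$\dot\xi_2=\bar F(z+\xi,\upsilon)-\bar F(z,\upsilon)+O(\zeta r).\tag{18}$$
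The second bound in (14) gives
$$\dot\xi_2=\ell\big[\bar F(z+\xi/\ell,\upsilon)-\bar F(z,\upsilon)\big]+O(\zeta r).$$
This is (18) if $\ell=1$. If $\ell>1$, then $r=s$. By the first bound in (14), the two finite-difference expressions then differ by at most $(dL/R)\|\xi\|^2$. This is $O(\zeta r)$, because $ds/R=\zeta$.

*Step 4: Realizing the average by dither.* Divide $[0,T]$ into $N$ equal slots. Let $Y_1,\dots,Y_N$ be independent and uniform on $B_R$. Define $w$ as follows, starting from $w(0)=0$. During the first $\tau$ time units of slot $k$, it follows the cubic arc to $Y_k$. During the rest of the slot, denoted $I_k$, it follows the rotation
$$\dot w_1=w_2,\qquad\dot w_2=-w_1 .$$
This curve satisfies (12). For $t\in I_k$, the point $w(t)$ depends only on $Y_k$ and is uniform on $B_R$.

With $x=z+w$, define
$$E(t)=F(x+\xi,\upsilon)-F(x,\upsilon)-\big[\bar F(z+\xi,\upsilon)-\bar F(z,\upsilon)\big].$$
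Then $\|E\|=O(r)$. Since $z,\xi,\upsilon$ are deterministic, the integrals $Z_k=\int_{I_k}E\,dt$ are independent, have mean zero, and have norm $O(r/N)$. Doob's inequality gives
$$\mathbb E\max_{k\le N}\|Z_1+\dots+Z_k\|^2=O(r^2/N)=O(\zeta^2r^2).$$
The cubic arcs take total time $\zeta T$, and an unfinished slot contributes $O(r/N)$. We can therefore fix a realization of $w$ with
$$\sup_{t\le T}\Big\|\int_0^tE\Big\|=O(\zeta r).\tag{19}$$

For this realization, let $x'$ be the solution of (15) from $z(0)+\xi(0)$, and put $\delta=x'-x$. Then $\|\delta\|=O(r)$ on $[0,T]$. Since $\theta\le\zeta$,
$$\dot\delta_2=F(x+\delta,\upsilon)-F(x,\upsilon)+O(\zeta r).$$
Subtracting (18) yields
$$\dot\delta_2-\dot\xi_2=F(x+\delta,\upsilon)-F(x+\xi,\upsilon)+E+O(\zeta r).$$
We also have $\delta(0)=\xi(0)$ and $\dot\delta_1-\dot\xi_1=\delta_2-\xi_2$. By (19) and Gronwall's inequality, $\|\delta(T)-\xi(T)\|=O(\zeta r)$. Now (17) and $c\le\zeta r$ give
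$$\|\xi(T)\|\le\big(\tfrac12e^{-\lambda'T}+O(\zeta)\big)r.$$
Fix $\zeta$ so small that the bracket is at most $e^{-\lambda'T}$. Dividing by $\ell$, we obtain
$$\|z'(T)-z(T)\|\le e^{-\lambda'T}\|z'(0)-z(0)\|.\tag{20}$$

*Step 5: Iteration.* Let $r_k=\|z_{a\upsilon}(kT)-z_{a'\upsilon'}(kT)\|$. By (16), inequality (20) applies from every time $kT$ with $k\ge1$. Compare both trajectories with the trajectory of $\Sigma_G$ that starts from $z_{a'\upsilon'}(kT)$ and uses the input $\upsilon$. This gives
$$r_{k+1}\le e^{-\lambda'T}r_k+O(\|\upsilon-\upsilon'\|_\infty),\qquad k\ge1.$$
Gronwall's inequality covers $[0,T]$ and the times between multiples of $T$. Summing the geometric series proves (iii).

For (iv), repeat this argument with $x_{a\upsilon}$ in place of $z_{a'\upsilon'}$. This curve stays in $X$ and solves the equation of $\Sigma_G$ up to an error of at most $\bar c$. ∎

**Remark 4.5.** On $X$, formula (11) uses $\hat F$ only on $X+B_R$. It is therefore enough that the Lipschitz and error bounds hold on that set: extend $F$ by Kirszbraun's theorem and $\Delta$ by zero. For a GP model, $\Delta=\mu-f$. One takes $c$ to be the larger of the offset and the GP error bound on that set, and the conclusions hold whenever that error bound does. No bound on the derivative of the learning error is needed.

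**Remark 4.6.** Parts (iii) and (iv) give back (2), with rate $\lambda'$ and offset $2C\bar c=O(c)$. So, under the hypotheses of Theorem 4.4, analysing a loop as a δ-ISS model plus a bounded error loses only a constant factor in the offset. The dither occurs only in the proof, and $G$ is static and deterministic. Computing $G$ needs only $\hat F$. Imposing it on the plant, through $u=p+g^{-1}(G-F)$, would require $f$.

## 5 Case Studies

### 5.1 A Loop with an Active Safety Filter

This example shows that the linear dependence on $c$ in both theorems is optimal. Let $n=1$ and $0<\varepsilon\le\frac12$, and write $y=x_1+x_2$. Consider
$$F(x,\upsilon)=-x_1-2x_2+\varepsilon\sin(3x_1/\varepsilon)+\min\{\upsilon,\,2-y\},\qquad W=[-2,2].$$
This has the form (3), with the barrier $h=1-y$ and the nominal constraint $\dot h\ge-2h$. In the coordinates $(x_1,y)$,
$$\dot x_1=-x_1+y,\qquad\dot y=-y+\min\{\upsilon,2-y\}+\varepsilon\sin(3x_1/\varepsilon).$$
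The set $X=\{|x_1|\le3,\ -3\le y\le1+\varepsilon/2\}$ is forward invariant. Assumption 3.2 holds with $\nu$ uniform on $\{-2,2\}$, $\rho=1$ and $L$ independent of $\varepsilon$.

Along two trajectories,
$$\tfrac d{dt}|y-y'|\le-|y-y'|+|\upsilon-\upsilon'|+2\varepsilon,\qquad\tfrac d{dt}|x_1-x_1'|\le-|x_1-x_1'|+|y-y'|.$$
Since $\|x-x'\|\le2|x_1-x_1'|+|y-y'|$, we obtain (2) with $\beta(r,t)=4e^{-t/2}r$, $\gamma(r)=3r$ and $c=6\varepsilon$. Theorem 4.4 thus applies for all small $\varepsilon$.

Now set $x_2=\upsilon=0$. At $x_1=-\pi\varepsilon/6,\ \pi\varepsilon/6,\ 2\varepsilon$, the values of $F$ alternate in sign and exceed $0.4\varepsilon$ in modulus. Any continuous $G$ with $\|G-F\|_\infty\le0.4\varepsilon=c/15$ therefore has two equilibria in $X$ for the input $\upsilon=0$, and is not δ-ISS. Removing the filter and taking $X=\mathbb R^2$, $W=\mathbb R$ gives the same lower bound for Theorem 4.2.

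### 5.2 A Liénard Oscillator with No Incrementally Stable Model

The next system satisfies all of Assumption 3.1 except the bound on the oscillation.

**Theorem 5.1.** For $\varepsilon>0$, let $X=\mathbb R^2$, $W=\mathbb R$ and
$$F(x,\upsilon)=-\big(2-3\cos(x_1/\varepsilon)\big)x_2-x_1+3\varepsilon\sin(x_1/\varepsilon)+\upsilon .$$
Then $\Sigma_F$ has a δ-ISpS Lyapunov function and satisfies (2) with $\beta(r,t)=25e^{-t/4}r$, $\gamma(r)=10r$ and $c=60\varepsilon$. However, there is no bounded locally Lipschitz function $b(x,\upsilon)$ for which $\Sigma_{F+b}$ is δ-ISS.

*Proof.* Put $y=x_2+x_1-3\varepsilon\sin(x_1/\varepsilon)$. The map $x\mapsto(x_1,y)$ and its inverse are $5$-Lipschitz, and
$$\dot x_1=-x_1+y+3\varepsilon\sin(x_1/\varepsilon),\qquad\dot y=-y+\upsilon .$$
For $V=(x_1-x_1')^2+(y-y')^2$, Young's inequality gives
$$\dot V\le-\tfrac12V+2|\upsilon-\upsilon'|^2+72\varepsilon^2.$$
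The comparison lemma yields the stated estimate.

Suppose that $\Sigma_{F+b}$ is δ-ISS with transient bound $\beta'$. Every transition map $\Psi$ of this system then satisfies
$$\|\Psi(a)-\Psi(a')\|\le\beta'(\|a-a'\|,0).\tag{21}$$
This inequality passes to pointwise limits.

Let $\Phi_t$ be the flow of the zero-input field $H(x)=(x_2,\,F(x,0)+b(x,0))$, and let $S_r(x)=x+(0,r)$. Since $b$ is bounded and $F$ has linear growth, the transition map for the constant input $r/\tau$ on $[0,\tau]$ tends to $S_r$ locally uniformly as $\tau\to0$. Hence every finite composition of maps $\Phi_t$, $t\geq0$, and $S_r$ satisfies (21).

The map $S_{-r}\circ\Phi_t\circ S_r$ is the flow of $H(\cdot+(0,r))$, and $S_{tu}$ is the flow of the constant field $(0,u)$. By the Lie–Trotter product formula and Riemann sums, (21) also holds for the flow of
$$\bar H(x)=\frac1{2M}\int_{-M}^MH(x+(0,r))\,dr+(0,u),$$
for all $M>0$ and $u\in\mathbb R$. Because $F$ is affine in $x_2$,
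$$\bar H(x)=\big(x_2,\ F(x,0)+\bar b(x)+u\big),\qquad\bar b(x)=\frac1{2M}\int_{-M}^Mb(x+(0,r),0)\,dr .$$
Here $|\partial\bar b/\partial x_2|\le\|b\|_\infty/M$.

Choose $M>2\|b\|_\infty$ and $u=-\bar b(0)$. The origin is then an equilibrium of $\bar H$, and it is Lyapunov stable by (21). On the other hand, on a small disc $D$ about the origin,
$$\operatorname{div}\bar H=3\cos(x_1/\varepsilon)-2+\partial\bar b/\partial x_2\ge\tfrac14.$$
By stability, the images of a smaller disc remain in $D$ for all time. Their area grows at least like $e^{t/4}$, by Liouville's formula applied to mollifications of $\bar H$. This is a contradiction. ∎

## 6 Conclusion

For second-order systems with additive unrestricted inputs and a drift of bounded oscillation, δ-ISpS is equivalent to δ-ISS up to a bounded model error. For Lipschitz drifts, that error is at most proportional to the offset, however slow the transients are. The Liénard example shows that the oscillation hypothesis cannot be dropped.

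On compact safe sets, we obtained an error of the same optimal order, together with exact invariance, from a learned model. That result assumes a Lipschitz loop, exponential transients, a small offset and full input authority, and its constants have not been optimized. Whether the authority assumption can be removed remains open.
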